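# One Round of Memory Lets an Opponent Dictate the Outcome of Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicator dynamics need not converge in a zero-sum game, but they are safe: whatever the opponent does, the learner's total shortfall from the minimax value stays bounded. Fujimoto, Ariu, and Abe extended these dynamics to strategies that remember past rounds, and studied them in self-play. This study asks what the extended dynamics guarantee against an arbitrary opponent. In every zero-sum game with a unique, fully mixed equilibrium, the answer is the smallest entry of the payoff matrix. For every positive memory length, an opponent with the same memory can make any chosen pair of actions occur with asymptotic frequency one. This holds from every fully mixed initial strategy, and for gradient ascent in every Riemannian metric. For multi-memory replicator dynamics, the conclusion extends to almost every payoff matrix once there are three actions or three rounds of memory, even when the chosen action is strictly dominated. In the one-memory prisoner's dilemma, this learner can be made to cooperate against defection almost all the time.

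## 1 Introduction

A learning rule can be judged by whether it reaches equilibrium, or by what it earns. Replicator dynamics in zero-sum games cycle around a fully mixed equilibrium, yet their regret is bounded [Mertikopoulos et al., 2018]. The learner therefore secures the value of the game against every opponent.

This guarantee frames the study of how to play against learners [Deng et al., 2019]. Assos et al. [2024] computed the bounded surplus that can be extracted from replicator dynamics in a zero-sum game, and Su and Vlatakis-Gkaragkounis [2026] treated general regularized learners. Zhang et al. [2026] studied when such learners can be steered to any fully mixed strategy. These works concern strategies without memory, for which steering cannot push the long-run payoff below the value.

Fujimoto et al. [2023] introduced multi-memory replicator dynamics (MMRD), identified them with a gradient ascent of the stationary payoff, and observed divergence from equilibrium. Later analyses of these and related dynamics also let both players learn [Fujimoto et al., 2024; 2025; Geng et al., 2026]. Strategic opponents of learners with memory appear in the work on extortion [Press and Dyson, 2012] and opponent shaping [Foerster et al., 2018]. A fixed extortionate strategy still leaves a best-responding learner its minimax payoff. The closest result we know is experimental. Lu et al. [2022] trained an adaptive opponent that wins 0.20 per round, out of a possible 1, from a one-memory gradient learner in discounted matching pennies over 100 updates. It also pushes the learner slightly below the minimax payoff in the prisoner's dilemma. We know of no earlier theorem that determines how much such a learner can lose in the long run.

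This study shows that, in the model of Fujimoto et al., it can lose everything. Theorems 1–3 treat zero-sum games with a unique, fully mixed equilibrium, for every memory length and every gradient learner. Theorem 4 treats MMRD in almost every game with at least three actions or three rounds of memory. Theorem 5 treats the one-memory prisoner's dilemma. Complete proofs are in the Appendix.

## 2 Preliminary

### 2.1 Two-Player Multi-Memory Repeated Game

Players X and Y have action sets $\mathcal A$ and $\mathcal B$ of size $m\ge2$, and X receives $U(a,b)$. Y's own payoff plays no role. Both remember the last $n\ge1$ rounds. A state $s\in\mathcal S=(\mathcal A\times\mathcal B)^n$ lists these rounds, newest first, and $s^-$ omits the oldest. Under strategies $x$ and $y$, the state moves from $s$ to $abs^-$ with probability $x^{a|s}y^{b|s}$.

We write $x^s$ for X's mixed action at $s$. The sets of fully mixed strategies are $\mathcal X$ and $\mathcal Y$. The tangent space of $\mathcal X$ is $\mathcal T=\{z:\sum_a z^{a|s}=0\text{ for all }s\}$.

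### 2.2 Stationary Payoff and Its Gradient

We call $(x,y)$ *unichain* if its Markov chain has one recurrent class. The stationary distribution $p(x,y)$ and X's stationary payoff $u(x,y)$ are then smooth near $(x,y)$. The equations

$$g+V(s)=\sum_a x^{a|s}Q(s,a),\qquad Q(s,a)=\sum_b y^{b|s}\big(U(a,b)+V(abs^-)\big)\tag{1}$$

force $g=u$ and determine $V$ up to a constant. By the policy gradient theorem [Sutton et al., 2000], the gradient $\nabla u\in\mathcal T$ with respect to $x$ satisfies

$$\langle z,\nabla u\rangle=\sum_s p_s\sum_a z^{a|s}Q(s,a)\qquad(z\in\mathcal T).\tag{2}$$

Throughout, $(a_0,b_0)$ is a target outcome and $\mu(x,y)$ is its stationary frequency. The state made of $n$ copies of the target is $s_0$.

## 3 Algorithm

**Definition 1 (gradient learner).** X is a *gradient learner* if

$$\dot x=G(x)\nabla u(x,y),\tag{3}$$

where $G(x)$ is an invertible linear map of $\mathcal T$, locally Lipschitz in $x\in\mathcal X$.

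The blocks $\operatorname{diag}(x^s)-x^s(x^s)^{\top}$ give the continualized MMRD of Fujimoto et al. [2023]:

$$\dot x^{a|s}=p_s\,x^{a|s}\Big(Q(s,a)-\sum_{a'}x^{a'|s}Q(s,a')\Big).\tag{4}$$

The squares of these blocks give softmax policy gradient. The identity gives Euclidean gradient ascent.

**Definition 2 (enforcement).** A *schedule* is a piecewise constant map $t\mapsto y(t)\in\mathcal Y$, with finitely many switches in bounded time, under which the solution of (3) stays in $\mathcal X$. It may depend on $G$ and $x(0)$. It *enforces* the target if

$$\lim_{T\to\infty}\frac1T\int_0^T\mu(x(t),y(t))\,dt=1.$$

Y is thus an ordinary player. It changes neither X's payoffs nor the gradient that X computes.

## 4 Theoretical Analysis

### 4.1 Safety Without Future Payoffs

We first recall the standard regret argument. Let $u^*$ be the value of the zero-sum game $U$, and let $x^*$ be a maximin mixed action. Suppose $Q(s,a)$ in (4) is replaced by the immediate payoff $(Uy^s)_a$. Then

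$$\frac{d}{dt}\sum_s D_{\rm KL}(x^*\|x^s)=\sum_s p_s(x^s-x^*)^{\top}Uy^s\le u-u^*.$$

Hence $\int_0^T(u^*-u)\,dt$ is bounded above, uniformly over $T$ and all schedules. Without memory, the replacement changes nothing. The losses below therefore come from the future-payoff term $V$, which is the term that makes MMRD a gradient ascent.

### 4.2 Every Gradient Learner in Zero-Sum Games

**Assumption 1 (fully mixed equilibrium).** The zero-sum game $U$ has a unique Nash equilibrium $(x^*,y^*)$, and it is fully mixed.

This covers rock-paper-scissors and all the two-action zero-sum games analyzed by Fujimoto et al. [2023]. We also write $y^*$ for the strategy that plays $y^*$ at every state.

**Theorem 1 (Steering).** *Under Assumption 1 there is $c>0$ such that, for all $x\in\mathcal X$, $z\in\mathcal T$, and $s\in\mathcal S$, some $y\in\mathcal Y$ satisfies*

$$\langle z,\nabla u(x,y)\rangle\le-c\,p_s(x,y^*)\,\|z^s\|_1.$$

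*Proof Sketch.* Equalizer and belief-free strategies make the other player indifferent [Boerlijst et al., 1997; Ely and Välimäki, 2002]. We perturb the equalizer $y^*$ so that X has a prescribed preference at $s$ and remains indifferent elsewhere. See Appendix B.1. ∎

Y can therefore move X in every direction. This alone gives no lasting profit, since Y must also hold X in place while exploiting it.

**Theorem 2 (Standstill).** *Under Assumption 1, for every target and every $\varepsilon>0$ there are $x\in\mathcal X$, finitely many $y_k\in\mathcal Y$, and probability weights $\lambda_k$ with*

$$\sum_k\lambda_k\nabla u(x,y_k)=0,\qquad\sum_k\lambda_k\,\mu(x,y_k)>1-\varepsilon.$$

*Proof Sketch.* Otherwise, duality gives at each $x$ a direction $z$ with $\langle z,\nabla u\rangle\ge\mu-1+\varepsilon$ for all $y$. We take $x$ pure at $s_0$ and let Y answer deviations there with very long rewards or punishments. The resulting large gradients violate the inequality. See Appendix B.2. ∎

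Matching pennies illustrates the mechanism. Let $n=1$, and let X receive $-1$ at $00$ and $11$, and $+1$ otherwise. Suppose X never leaves action $0$. It leaves action $1$ with probability $1/2$ at state $10$ and with a small probability $\kappa$ at state $11$. If Y always plays $0$, X always loses, and $Q(00,1)-Q(00,0)=4$. Suppose instead that Y plays uniformly after X's $0$ and plays $1$ after X's $1$. The same difference is then $\frac32-\frac{3}{4\kappa}$. Showing this threat for a fraction $O(\kappa)$ of the time cancels what X learns from losing.

**Theorem 3 (Enforcement against every gradient learner).** *Under Assumption 1, for every $n\ge1$, every gradient learner, and every $x(0)\in\mathcal X$, Y can enforce every outcome. In particular, Y can make X's time-average payoff converge to $\min_{a,b}U(a,b)$.*

*Proof Sketch.* Y steers X to a standstill, cycles rapidly through the $y_k$ for a long time, and repeats with a smaller $\varepsilon$. A zero mean gradient remains zero under every $G$. See Appendix B.3. ∎

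### 4.3 MMRD in General Games

In a general game, Y may be unable to make X indifferent. Its influence on X's payoff may even be arbitrarily small compared with X's own. This does not protect MMRD.

**Theorem 4 (Enforcement in almost every game).** *Let $m\ge3$ or $n\ge3$. For every $U$ outside a finite union of hyperplanes, every target, and every $x(0)\in\mathcal X$, there is a schedule against MMRD with*

$$\int_0^\infty\big(1-\mu(x(t),y(t))\big)\,dt<\infty.$$

*Proof Sketch.* Y has two routines against which X learns to earn different amounts. Y occasionally tests X and lets the result select the routine for a long time afterward. This brings X arbitrarily close to purity at $s_0$ in bounded learning time. The later corrections take a summable amount of time. See Appendix B.4. ∎

Without memory, the learner's total shortfall from the value is bounded. In Theorem 4, its total excess over the worst payoff can be kept bounded. The theorem omits the smallest games, and we treat the best known of them separately.

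**Theorem 5 (One-memory prisoner's dilemma).** *Let $m=2$, $n=1$, and $U_{\sf DC}>U_{\sf CC}>U_{\sf DD}>U_{\sf CD}$. From every $x(0)\in\mathcal X$, Y can enforce $({\sf C},{\sf D})$ against MMRD.*

*Proof Sketch.* Y first teaches X to persist in mutual defection, and then uses this persistence as a threat. See Appendix B.5. ∎

## 5 Conclusion

In the zero-sum games of Assumption 1, one round of memory lowers the guarantee of replicator dynamics from the minimax value to the worst entry of the matrix. No metric on the learner's strategy space repairs this. Learning with states can be made safe by other rules, such as the one in Section 4.1 or that of Brafman and Tennenholtz [2002].

Our results concern continuous time, exact gradients, and undiscounted payoffs. Y uses slowly mixing strategies, so the separation between playing and learning time scales is essential to the proofs. We do not determine the loss under discounting or sampled gradients, or when $G$ depends on $y$, as in natural policy gradient. We also leave open the exceptional matrices of Theorem 4 and the remaining two-action cases with $n\le2$.

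# Appendix

## A Three Lemmas

We use the Markov chain tree theorem [Anantharam and Tsoucas, 1989]. In an irreducible finite chain, $p_s$ is proportional to the total weight of the spanning trees directed toward $s$, where a tree's weight is the product of its transition probabilities.

Thus $u$ is a weighted average of entries of $U$. Each weight is a product of distinct entries of $x$ and a coefficient depending on $y$. The first and second derivatives of this expression in the variables $\log x^{a|s}$ are joint cumulants of bounded variables, so they are bounded uniformly in $x$ and $y$. Consequently, the fields (3) are bounded and Lipschitz on compact subsets of $\mathcal X$, uniformly in $y$. Moreover, the field (4) is bounded on all of $\mathcal X$.

Let $W(x)$ be the closed convex hull of $\{G(x)\nabla u(x,y):y\in\mathcal Y\}$. By continuity, it contains $G(x)\nabla u(x,y)$ whenever $(x,y)$ is unichain. The first lemma is a form of the Filippov–Ważewski relaxation theorem [Aubin and Cellina, 1984].

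**Lemma 1 (Tracking).** *Let $\hat x:[0,T]\to\mathcal X$ be piecewise $C^1$ with velocity in $W(\hat x)$. For each $\delta>0$, some schedule on $[0,T]$ keeps X within $\delta$ of $\hat x$ from every initial point close enough to $\hat x(0)$.*

*Proof.* Cut each $C^1$ piece into intervals of length $h$. At the start of each interval, approximate the velocity of $\hat x$ within $h$ by a finite convex combination $\sum_k\lambda_kG(\hat x)\nabla u(\hat x,y_k)$. Play each $y_k$ for time $\lambda_kh$. In a compact neighborhood of the path, the errors at the mesh points obey $e_{j+1}\le(1+O(h))e_j+o(h)$, uniformly in $j$. The discrete Gronwall inequality concludes. ∎

Where $\hat x$ solves (3) for a single unichain $y$, Y can simply play a nearby fully mixed strategy. This also approximates $\mu$.

The next lemma is the aggregation of nearly decomposable chains [Simon and Ando, 1961], with derivatives. Transition matrices are row-stochastic.

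**Lemma 2 (Two classes).** *Let $M(\xi)+\eta M'(\xi)$ be a transition matrix, polynomial in parameters $\xi$, for small $\eta\ge0$. Suppose that disjoint sets $\mathcal C_1,\mathcal C_2$ are closed under every $M(\xi)$, and that $M(\xi_0)$ has exactly two recurrent classes, one in each set. Let $p^i$ and $g_i$ be the stationary distribution and payoff of $M$ on $\mathcal C_i$. Let $w(s)$ be the probability of absorption in $\mathcal C_1$, and put*

$$r_1=-p^1M'w,\qquad r_2=p^2M'w.$$

*If $r_1+r_2>0$ at $\xi_0$, the chain is unichain for small $\eta>0$. As $\eta\to0$, its payoff and the $\xi$-gradient of its payoff at $\xi_0$ converge to those of*

$$\bar u=\frac{r_2g_1+r_1g_2}{r_1+r_2}.$$

*Proof.* For $\eta>0$, a stationary distribution satisfies $p(I-M-\eta M')=0$ and $p\mathbf 1=1$. Since $Mw=w$, it also satisfies $pM'w=0$. At $(\xi_0,0)$, this linear system has the unique solution $(r_2p^1+r_1p^2)/(r_1+r_2)$. Its coefficient matrix is smooth and has full rank there. Hence $p$ is unique nearby and extends smoothly to $\eta=0$. ∎

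Here $\eta r_i$ is, to first order, the rate of passing from $\mathcal C_i$ to the other set.

**Lemma 3 (Ascent against a routine).** *Let $y$ be deterministic and unichain against fully mixed strategies. Then MMRD against $y$ stays in $\mathcal X$ for all $t\ge0$. The payoff is nondecreasing and converges to the mean payoff of a simple cycle in the recurrent class.*

*Proof.* Only coordinates in the recurrent class move, so we restrict to it. Regard $e=(s,a)$ as an edge from $s$ to its successor $s'$, with payoff $U_e$. Put $F_e=p_sx_e$ and $A_e=U_e-u+V(s')-V(s)$. Then $\dot x_e=F_eA_e$, and these quantities are bounded.

Suppose the solution has a finite maximal time. It then converges to a boundary point $\bar x$. If $\bar x$ had one recurrent class, every $A_e$ would stay bounded and no $x_e$ could reach zero. So $\bar x$ has several recurrent classes $\mathcal K_i$. Let $\sigma>0$ be the sum of $x_e$ over the edges leaving these classes, so that $\sigma\to0$. Let $J$ be the set of edges inside them. Then

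$$-\dot\sigma=\sum_{e\in J}F_e(U_e-u)+\sum_{e\in J}F_e\big(V(s')-V(s)\big).$$

The stationary flow out of $\mathcal K_i$ is at most $p(\mathcal K_i)\sigma$. Excursions outside $\bigcup_i\mathcal K_i$ have bounded mean length near $\bar x$. Thus $\sum_{e\notin J}F_e=O(\sigma)$. Since $\sum_eF_e(U_e-u)=0$, the first sum is $O(\sigma)$.

The edges with $\bar x_e>0$ strongly connect $\mathcal K_i$, so on these edges $F_e$ is comparable to $p(\mathcal K_i)$. Boundedness of $F_eA_e$ then shows that $V$ oscillates by $O(1/p(\mathcal K_i))$ on $\mathcal K_i$. The imbalances of the flow inside $\mathcal K_i$ sum to zero and have total absolute value at most $2p(\mathcal K_i)\sigma$. So the second sum is also $O(\sigma)$. The bound $|\dot\sigma|=O(\sigma)$ prevents $\sigma$ from vanishing in finite time, a contradiction.

Finally, $\dot u=\sum_ep_s^2x_eA_e^2\ge\sum_e(F_eA_e)^2$. Along some sequence of times tending to infinity, all $F_eA_e$ therefore tend to zero and $F$ converges to a nonzero circulation. Its support contains a simple cycle, on which $A_e\to0$. Summing $A_e$ around the cycle cancels $V$ and identifies $\lim u$. ∎

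## B Proofs

In B.1–B.3 we subtract the value from $U$. Thus $Uy^*=0$ and $x^{*\top}U=0$.

### B.1 Proof of Theorem 1

Consider the map $\Phi$ into $\mathbb R^{\mathcal S\times\mathcal A}$ given by

$$\Phi(y,V,g)(s,a)=\sum_by^{b|s}\big(U(a,b)+V(abs^-)\big)-g-V(s).$$

It does not involve $x$, and it vanishes at $(y^*,0,0)$. We claim that its derivative there is onto. Let $\ell$ annihilate the image.

Varying $y^s$ shows that $\ell(s,\cdot)^{\top}U$ is a constant vector, which is zero because $Uy^*=0$. Hence $\ell(s,\cdot)=q_sx^*$, where $q_s=\sum_a\ell(s,a)$. Otherwise, adding a small multiple of $\ell(s,\cdot)-q_sx^*$ to $x^*$ would give a second optimal strategy. Varying $V$ shows that $q$ is invariant under the irreducible chain of $(x^*,y^*)$. Varying $g$ gives $\sum_sq_s=0$. So $q=0$, which proves the claim.

A submersion is locally open. Hence there is $r>0$ such that every $R$ with $\|R\|_\infty\le2r$ equals $\Phi(y,V,g)$ for some $y$ with $y^*_b/2\le y^{b|s}\le2y^*_b$. Given $x,z,s$, take

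$$R(s,a)=-r\Big(\operatorname{sgn}z^{a|s}-\sum_{a'}x^{a'|s}\operatorname{sgn}z^{a'|s}\Big),$$

and $R=0$ at the other states. Since $R$ has $x$-mean zero at each state, $(g,V)$ solves (1). By (2), $\langle z,\nabla u\rangle=-r\,p_s(x,y)\|z^s\|_1$. The tree theorem gives $p_s(x,y)\ge4^{-|\mathcal S|}p_s(x,y^*)$. ∎

### B.2 Proof of Theorem 2

Suppose the theorem fails for some target and some $\varepsilon$.

**Duality.** Fix $x\in\mathcal X$. For $d\in\mathcal T$, consider the supremum of $\sum_k\lambda_k\mu(x,y_k)$ over finite mixtures with mean gradient $d$. This is a concave function of $d$. Its domain contains $0$ in its interior by Theorem 1, and its value at $0$ is at most $1-\varepsilon$. A supergradient $z$ at $0$ satisfies

$$\langle z,\nabla u(x,y)\rangle\ge\mu(x,y)-1+\varepsilon\ge-1\qquad\text{for all }y\in\mathcal Y.\tag{5}$$

Theorem 1 then gives

$$p_s(x,y^*)\|z^s\|_1\le1/c\qquad\text{for all }s.\tag{6}$$

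Let $\mathcal X_0$ consist of the strategies with $x^{a_0|s_0}=1$ that are fully mixed at all other states. They give irreducible chains against every $y\in\mathcal Y$. Indeed, a missing transition $s_0\to abs_0^-$ can be replaced by playing $a_0b'$ with $b'\ne b_0$, then $a_0b_0$ for $n-1$ rounds, and then $ab$.

By (6), we can therefore pass to a subsequential limit and obtain a vector $z$ satisfying (5) and (6) at each $x\in\mathcal X_0$. By continuity, (5) extends to every unichain $y$. If $s_0$ is absorbing for such a $y$, then (5) reads

$$\sum_az^{a|s_0}Q(s_0,a)\ge\varepsilon.\tag{7}$$

**A test at $s_0$.** Fix $x\in\mathcal X_0$. Let $y_\theta$ depend on $\theta\in(0,1)$ only at $s_0$. There it plays $b_0$ with probability $1-\theta$, and otherwise draws from a fixed distribution on the other actions. Suppose $y_\theta$ has closed sets $\mathcal C_1,\mathcal C_2$ as in Lemma 2, with X's strategy as the parameter, and that neither contains $s_0$.

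Perturb $y_\theta$ by playing uniformly with probability $\eta$. Let $\nu_i$ be the distribution after one such uniform step from $p^i$. Then $r_1=1-\nu_1w$ and $r_2=\nu_2w$. We claim that if $g_1>g_2$, $r_2>0$, and $s_0$ is reachable from $\nu_1$, then

$$\Xi:=\sum_az^{a|s_0}\,w(ab_0s_0^-)\ge0.\tag{8}$$

Let $N(s',s)$ be the expected number of visits to $s$ before absorption, starting from $s'$. Differentiating $w=Mw$ gives

$$\partial_zw(s')=\sum_sN(s',s)\sum_{a,b}z^{a|s}y_\theta^{b|s}w(abs^-).$$

At $x$, the parameter $\theta$ changes only the holding time at $s_0$. Hence $w$ and $N(\cdot,s)$ for $s\ne s_0$ do not depend on $\theta$, while $N(\cdot,s_0)=N_0/\theta$ for a fixed $N_0\ge0$. The functions $g_i$ do not depend on $\theta$ either. Therefore

$$\lim_{\theta\to0}\theta\,\partial_z\bar u=(g_1-g_2)\,\frac{r_1\nu_2N_0+r_2\nu_1N_0}{(r_1+r_2)^2}\;\Xi.$$

The coefficient of $\Xi$ is positive. By (5) and Lemma 2, $\partial_z\bar u\ge-1$ for every $\theta$. This proves (8).

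**Case 1: $m\ge3$.** Choose distinct $b_1,b_2\ne b_0$. Let $\mathcal C_i$ be the set of states where Y last played $b_i$, and let Y repeat $b_i$ there. No column of $U$ is constant, since a constant column would be a pure optimal strategy. So we can choose $x\in\mathcal X_0$, constant on each $\mathcal C_i$, with $g_1\ne g_2$. Relabel so that $g_1>g_2$. Outside these two sets, define $y_\theta$ as follows.

- After the outcome $a_0b_0$, play $b_0$. The exception is $s_0$, where $b_1$ and $b_2$ each have probability $\theta/2$.
- After $ab_0$ with $a\ne a_0$, play $b_2$ if $z^{a|s_0}>0$, and $b_1$ otherwise.
- At any remaining state, play $b_1$.

The hypotheses of (8) hold, and $w(s_0)=1/2$. Hence $\Xi=-\frac12\sum_{a\ne a_0}|z^{a|s_0}|$, which forces $z^{s_0}=0$. This contradicts (7) for $y\equiv b_0$.

For $m=2$, name the actions $0,1$ so that the target is $00$. Replacing $U$ by $-U$ changes neither Assumption 1 nor the assertion. We may thus assume

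$$U_{00},U_{11}<0<U_{01},U_{10}.$$

**Case 2: $m=2$ and $n\ge2$.** Y's default is to play $0$ after the outcome $10$, and $1$ after any other outcome. It does the opposite if the second-last outcome was $00$. At $s_0$, it plays $1$ with probability $\theta$. The following sets are closed whatever X does.

- $\mathcal C_1$: either Y last played $0$ and the second-last outcome was not $00$, or Y last played $1$ and the second-last outcome was $00$.
- $\mathcal C_2$: Y last played $1$ and the second-last outcome was not $00$.

All other states are transient. If X keeps playing $1$, play settles at $10$ in $\mathcal C_1$ and at $11$ in $\mathcal C_2$. Each set therefore contains one recurrent class. Choose $x\in\mathcal X_0$ with $x^{1|s}$ close to $1$ for $s\ne s_0$, so that $g_1>0>g_2$.

A single action $0$ by Y leads from $\mathcal C_2$ to $\mathcal C_1$, so $r_2>0$. In $\mathcal C_1$, a single action $0$ after the outcome $00$ opens a path to $s_0$. Also, $w(s_0)=1$ and $w(10s_0^-)=0$. Thus (8) gives $z^{1|s_0}\le0$. Against $y\equiv0$ we have $Q(s_0,1)>Q(s_0,0)$, because $U_{10}>U_{00}$. This contradicts (7).

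In the last two cases, $m=2$ and $n=1$. Let $e_s$ be the probability that X switches from its own last action at state $s$. Let $\zeta_s$ be the corresponding component of $z$.

**Case 3: $U_{00}\ge U_{11}$.** Take $e_{00}=0$ and $e_{01}=e_{10}=e_{11}=\kappa$. The distribution $p(x,y^*)$ is positive and independent of $\kappa$. By (6), $\zeta$ converges to some $\bar\zeta$ along a sequence $\kappa\to0$.

Let Y play $1$ with probability $\alpha$ after X's action $0$, and with probability $\beta$ after X's action $1$. Apply Lemma 2 with $e=\kappa\xi$ and $\eta=\kappa$. Here

$$g_1=(1-\alpha)U_{00}+\alpha U_{01},\qquad r_1=(1-\alpha)\xi_{00}+\alpha\xi_{01},$$

$$g_2=(1-\beta)U_{10}+\beta U_{11},\qquad r_2=(1-\beta)\xi_{10}+\beta\xi_{11}.$$

Multiplying (5) by $\kappa$ and taking the limit gives, for all $\alpha,\beta\in(0,1)$,

$$(g_2-g_1)\Big[(1-\alpha)\bar\zeta_{00}+\alpha\bar\zeta_{01}-\alpha\big((1-\beta)\bar\zeta_{10}+\beta\bar\zeta_{11}\big)\Big]\ge0.$$

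The first factor changes sign across a line through $(y_1^*,y_1^*)$, on which $\beta$ is an affine function of $\alpha$. The bracket vanishes on a segment of this line. Being a polynomial, it vanishes on the whole line. Setting $\alpha=0$ gives $\bar\zeta_{00}=0$.

Now take $\alpha=0$, and choose $\beta\in(0,1]$ with $g_2=U_{00}$. The chain is absorbed at $00$ in expected time $O(1/\kappa)$. The conditional expected payoff in every round is $U_{00}+O(\kappa)$. With $V(00)=0$, both $V$ and $Q$ are therefore bounded as $\kappa\to0$. The left side of (7) tends to zero, a contradiction.

**Case 4: $U_{00}<U_{11}$.** Take $e_{00}=0$, $e_{01}=e_{11}=\kappa$, and $e_{10}=1/2$. By (6), $\zeta_{00},\zeta_{01}=O(1)$ and $\zeta_{10},\zeta_{11}=O(1/\kappa)$.

Fix $K,\rho>0$ and $\chi\in\{0,1\}$. Let Y switch its action with probability $K\kappa$ at $00$, with probability $\rho K\kappa$ at $01$, and never at $11$. At $10$, it plays $\chi$. As $\kappa\to0$,

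$$p_{10}=O(\kappa^2),\qquad(p_{00},p_{01},p_{11})\to\frac{(\rho,1,1)}{\rho+2},\qquad u\to\bar g:=\frac{\rho U_{00}+U_{01}+U_{11}}{\rho+2}.$$

Put $d=U_{11}-\bar g$ and $h_s=U_s+V(s)$. Equation (1) at the states $00$, $11$, and $10$ gives

$$\kappa(h_{01}-h_{00})\to\frac{\bar g-U_{00}}K,\qquad\kappa(h_{11}-h_{01})\to d,\qquad\kappa(h_{10}-h_{00})\to\chi\Big(\frac d2+\frac{\bar g-U_{00}}K\Big).$$

Substitute these into (2) and multiply (5) by $(\rho+2)\kappa$. State $10$ contributes $O(\kappa)$, so

$$\chi\rho\Big(\frac d2+\frac{\bar g-U_{00}}K\Big)\zeta_{00}+d\,\zeta_{01}-(d+o(1))\,\zeta_{11}\ge-o(1).$$

We have $d<0$ for small $\rho$ and $d>0$ for large $\rho$. Using both signs with $\chi=0$ gives $\zeta_{11}-\zeta_{01}\to0$. Taking $\chi=1$, $d<0$, and $K$ large then gives $\limsup\zeta_{00}\le0$. But (7) for $y\equiv0$ reads $2(U_{10}-U_{00})\zeta_{00}\ge\varepsilon$, a contradiction. ∎

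### B.3 Proof of Theorem 3

For $j\ge1$, take a point $x_j$ and a mixture from Theorem 2 with $\varepsilon=1/j$. Let $B_j\subset\mathcal X$ be a closed ball around $x_j$, and put $B_0=\{x(0)\}$.

By Theorem 1, $W(x)$ contains a ball around $0$ whose radius is bounded below on compact subsets of $\mathcal X$. Apply Lemma 1 to slowly traversed line segments. We obtain $\tau_j\ge1$ such that, from any point of $B_{j-1}$, Y can bring X arbitrarily close to $x_j$ in time $\tau_j$.

In stage $j$, Y does this and then holds X near $x_j$ for time $j(\tau_1+\dots+\tau_{j+1})$. To hold X, it uses the construction of Lemma 1 for the constant path, with the mixture from Theorem 2 and mesh at most one. With sufficient accuracy, X stays in $B_j$ and $\mu$ averages at least $1-2/j$ on every mesh interval. The fraction of time spent steering tends to zero, so the time average of $\mu$ tends to one. ∎

### B.4 Proof of Theorem 4

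Y uses two deterministic routines. For $m\ge3$, they are "always $b_1$" and "always $b_2$", with $b_0,b_1,b_2$ distinct. For $m=2$, write $b_0=0$ and use "always $1$" and "alternate $0$ and $1$". Let $\mathcal C_0$ be the recurrent class of "always $b_0$". The three recurrent classes are disjoint.

Exclude every $U$ for which a simple cycle of one routine has the same mean payoff as a simple cycle of the other. One of the two cycles uses a column that the other does not, so each such equality defines a hyperplane. There are finitely many of them, over all targets.

Let $g_1(x)$ and $g_2(x)$ be the payoffs against the routines. They depend on disjoint coordinates. By Lemma 3, they have different limits along the flow of $\frac12G(\nabla g_1+\nabla g_2)\in W$ from $x(0)$. Number the routines so that $g_1$ has the larger limit. Finally, let $P(x)$ be the stationary probability of $s_0$ against "always $b_0$".

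**Step 1: the training field.** We show that $W(x)$ contains

$$G(x)\Big(\tfrac12\nabla g_1+\tfrac12\nabla g_2+\frac{g_1-g_2}{4(1-P)}\nabla P\Big).\tag{9}$$

Y returns from routine 2 to routine 1 with probability $\rho\eta$. From routine 1, it starts a test with probability $\eta$. In a test, it plays $b_0$ and stops with probability $\theta$ per round. It then selects routine 1 if X's $n$ remembered actions all equal $a_0$, and routine 2 otherwise.

For $m\ge3$, Y's last action identifies the phase, so this is an $n$-memory strategy. After an unused action, Y plays $b_1$. For $m=2$ and $n\ge3$, Y reads its last three actions, written here oldest first.

- By default, it plays $0$ after $000,100,101$, and $1$ after $010,011,111$.
- After $000$, it departs from the default with probability $\theta$.
- After $001$, it selects the routine. Action $1$ selects the constant one, and action $0$ the alternating one.
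- If routine 1 is constant, it plays $0$ after $110$. It departs from the default with probability $\eta$ after $111$ and $\rho\eta$ after $101$.
- If routine 1 alternates, it plays $1$ after $110$. It departs from the default with probability $\eta$ after $010$ and $\rho\eta$ after $111$.

Let $f_\theta(x)$ be the probability that a test selects routine 2. Lemma 2 gives $\bar u=(\rho g_1+f_\theta g_2)/(\rho+f_\theta)$, after rescaling $\rho$ by a constant when $m=2$.

Let $M_0$ be the transition matrix against "always $b_0$", and let $\nu(x)$ be the distribution at the start of the geometric waiting period. The distribution at its end is $\nu\,\theta(I-(1-\theta)M_0)^{-1}$. Since $1$ is a simple eigenvalue of $M_0$, this extends smoothly in $(x,\theta)$ to $\theta=0$, where it is the stationary distribution. Hence $f_\theta\to1-P$ together with its gradient. For $m=2$ the selection occurs one round later, which does not change the stationary law of X's remembered actions. Taking the constant $\rho$ equal to the current value of $1-P$ gives (9).

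**Step 2: training takes bounded time.** Follow (9) while $g_1-g_2\ge\gamma>0$. Its three terms move disjoint coordinates. For $s\in\mathcal C_0$, let $L(s)$ be the expected hitting time of $s_0$ against "always $b_0$", with $L(s_0)=0$. Put $\bar L_s=\sum_ax^{a|s}L(ab_0s^-)$. Then $L(s)=1+\bar L_s$ for $s\ne s_0$, and the mean return time formula gives $\bar L_{s_0}=(1-P)/P$.

The gradient formula (2), with a unit reward on entering $s_0$, yields

$$\frac{\dot x^{a|s}}{x^{a|s}}=\frac{(g_1-g_2)P\,p_s}{4(1-P)}\big(\bar L_s-L(ab_0s^-)\big)\qquad(s\in\mathcal C_0),\tag{10}$$

where $p$ is stationary for $M_0$. For $s\ne s_0$,

$$\dot L(s)=\sum_a\dot x^{a|s}L(ab_0s^-)+\sum_ax^{a|s}\dot L(ab_0s^-).$$

By (10), the first sum is a nonpositive multiple of a variance. Iterating the identity shows that every $L(s)$ is nonincreasing. Also, $P$ is nondecreasing, since X ascends it. For $q=x^{a_0|s_0}$, we have

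$$\frac{d}{dt}\log q=\frac{(g_1-g_2)P}4,\qquad1-q\le\frac{1-P}P.$$

While $q$ is bounded away from $1$, all the rates in (10) are bounded. The other coordinates stay fully mixed by Lemma 3. So the path remains in $\mathcal X$ until $q\to1$. This takes time at most $4\log(1/q)/(\gamma P)$, evaluated at the start of training.

**Step 3: exploitation.** Let $\ell$ bound the hitting times at the start of training. Among all strategies on $\mathcal C_0$, including boundary ones, consider those with $q=1$ and $L\le\ell$. Hitting times are lower semicontinuous, so this set is compact and training approaches it. Against "always $b_0$", its points are unichain rest points of MMRD with $P=1$. The field is smooth near them.

Thus, for any $\delta>0$, training can be stopped so late that a subsequent unit of time against "always $b_0$" keeps $\mu\ge P>1-\delta$.

**Step 4: the schedule.** First follow $\frac12G(\nabla g_1+\nabla g_2)$ until $g_1-g_2$ exceeds some $2\gamma>0$ for the rest of that flow. Then train. As this first training approaches its end, the coordinates of the two routines approach a fully mixed point. Around it, choose a closed ball $B$ of radius $r$, consisting of fully mixed points with $g_1-g_2\ge\gamma$.

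By Step 2, there is a constant $k$ with the following property. While these coordinates lie in $B$, a training begun with $P>1-\delta$ and $\delta\le1/4$ lasts at most $k\delta$ and moves them by at most $k\delta$. Choose $\delta_j\in(0,1/4]$ with $(k+1)\sum_j\delta_j<r/2$.

Stage $j$ is a training followed by one unit of exploitation, as in Step 3 with $\delta=\delta_j$. Stage 1 includes the initial flow, and its training stops within $r/2$ of the center of $B$. Each stage is planned from the point actually reached. By Lemma 1, Y realizes it with error below $\delta_j$, and accurately enough that $P$ and $\mu$ exceed $1-\delta_j$ throughout its last unit of time.

By induction, the coordinates of the routines never leave $B$ after the first training. The integral of $1-\mu$ from then on is at most $(k+1)\sum_j\delta_j$. ∎

### B.5 Proof of Theorem 5

Let $x_{ab}$ be X's probability of cooperating after $ab$. Against the constant action $b$, X cooperates with frequency

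$$P_b=\frac{x_{{\sf D}b}}{1-x_{{\sf C}b}+x_{{\sf D}b}},$$

and its payoff $g_b$ is affine in $P_b$. Let $Z$ be the face where $x_{\sf CD}=1$ and the other three coordinates lie in $(0,1)$. All the fields used below are smooth up to $Z$ and preserve it.

**Two available fields.** Let Y repeat its action, except that it switches with probability $\eta f(ab)$ after $ab$. In Lemma 2, the rate $r_b$ of leaving $b$ can then be any affine function of $P_b$ that is positive on $[0,1]$. Fix $v\in(U_{\sf DD},U_{\sf CC})$, and let $P_b^\circ$ be the current value of $P_b$. Take

$$r_{\sf C}=g_{\sf C}-v-\lambda_{\sf C}(P_{\sf C}-P_{\sf C}^\circ),\qquad r_{\sf D}=v-g_{\sf D}+\lambda_{\sf D}(P_{\sf D}-P_{\sf D}^\circ).$$

These are positive for small $\lambda_{\sf C},\lambda_{\sf D}$, uniformly in $x$. At the current point,

$$\nabla\bar u=\frac{\lambda_{\sf C}(v-g_{\sf D})\nabla P_{\sf C}+\lambda_{\sf D}(g_{\sf C}-v)\nabla P_{\sf D}}{g_{\sf C}-g_{\sf D}}.$$

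Hence there is $\lambda>0$ with $\lambda G\nabla P_b\in W(x)$ for all $x$ and both $b$. This field moves only two coordinates:

$$\dot x_{{\sf C}b}=\lambda P_b(1-P_b)\,x_{{\sf C}b},\qquad\dot x_{{\sf D}b}=\lambda P_b(1-P_b)\,(1-x_{{\sf D}b}).$$

It conserves $x_{{\sf C}b}(1-x_{{\sf D}b})$ and drives $x_{{\sf C}b}$ to $1$. In particular, the flow for $b={\sf D}$ from $x(0)$ converges to a point of $Z$.

**Preparation.** From any point of $Z$ and for any $j$, available fields lead in finite time to a point of $Z$ with

$$x_{\sf DD}<x_{\sf CC}\,x_{\sf DC}/j.\tag{11}$$

To see this, first let Y play uniformly. Put $\bar x_a=(x_{a\sf C}+x_{a\sf D})/2$, and let $\Delta>0$ be the mean immediate advantage of $\sf D$. By (1) and (4),

$$\dot x_s=-\frac{\Delta\,p_s\,x_s(1-x_s)}{1-\bar x_{\sf C}+\bar x_{\sf D}}.$$

No coordinate increases. Thus $1-\bar x_{\sf C}$, $p_{\sf DC}$, and $p_{\sf DD}$ stay bounded below, and $x_{\sf DC},x_{\sf DD}$ decay exponentially. Since $p_{\sf CC}=O(\bar x_{\sf D})$, the coordinate $x_{\sf CC}$ decreases to some $c_\infty\in(0,1)$.

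After a long time, switch to $\lambda G\nabla P_{\sf C}$. By its conservation law, this raises $x_{\sf DC}$ to $(1-c_\infty)/2$. It keeps $x_{\sf CC}\ge c_\infty$ and leaves the arbitrarily small $x_{\sf DD}$ unchanged. This gives (11).

**Holding.** Let $x^\circ\in Z$ satisfy (11), and put $e=1-x_{\sf CD}$. Let Y play the opposite of X's last action. On $Z$, the chain is then absorbed at $\sf CD$ in expected time at most $3/(x_{\sf CC}x_{\sf DC})$. Near $x^\circ$, we therefore have $\mu=1-O(e)$ and

$$\frac{d}{dt}\log e\le\frac{k}{x_{\sf CC}x_{\sf DC}},$$

with $k$ depending only on $U$. Under $\lambda G\nabla P_{\sf D}$, the same derivative tends to $-\lambda/x_{\sf DD}$ as $e\to0$.

By (11), one unit of time under the first field, followed by $k'/j$ under the second, at least halves $e$ near $x^\circ$. Here $k'$ depends only on $U$. Both fields vanish on $Z$, so they are $O(e)$. From any point close enough to $x^\circ$, repeating this cycle therefore converges to a point of $Z$, and $\mu$ averages $1-O(1/j)$ on every cycle.

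**The schedule.** Start with the flow of $\lambda G\nabla P_{\sf D}$, which we count as motion $0$. Suppose motion $j$ converges to a point of $Z$, from which preparation for $j+1$ takes time $\tau_{j+1}$. Continue motion $j$ for time at least $j(1+\tau_1+\dots+\tau_{j+1})$. Also continue it long enough that the same preparation, applied to the current point, ends where holding for $j+1$ works. That holding is motion $j+1$.

Lemma 1 realizes each finite stretch as accurately as required. The fraction of time spent in preparation tends to zero, so the time average of $\mu$ tends to one. ∎
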